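\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vc}{\mathcal{V}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{On the spatial sign covariance matrix as the worst case for the bias of affine equivariant shape estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At an elliptical distribution, the eigenvalues of the spatial sign covariance matrix are less spread out than those of the shape matrix. We show that the expectation of every trace-normalized affine equivariant scatter estimator is distorted in the same direction, but never further: each ratio of its eigenvalues lies between the corresponding ratios for the spatial sign covariance matrix and for the shape matrix. This holds for all dimensions, sample sizes and radial distributions. Both bounds are sharp, and the cases of equality are determined.
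\end{abstract}

\section{Introduction}

Consider independent copies $X^{(1)},\ldots,X^{(n)}$ of an elliptical random vector $X=AY+\mu$ in $\R^p$, $p\ge 2$. Here $A$ is a non-singular matrix, and $Y$ is spherical with $P(Y=0)=0$. No density and no moments are assumed. The shape matrix $V=AA^\top$ is determined only up to a positive factor, which we remove by passing to $V_0=V/\trace(V)$. Write $V_0=O\Lambda O^\top$, where $O$ is orthogonal and $\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$ with $\lambda_1\ge\ldots\ge\lambda_p>0$.

With $s(x)=x/|x|$, the population spatial sign covariance matrix (SSCM) is $E\{s(X-\mu)s(X-\mu)^\top\}$. It does not depend on the distribution of $|Y|$, so we denote it by $S(V)$. One has $S(V)=O\diag(\delta_1,\ldots,\delta_p)O^\top$ with
\begin{equation}\label{eq:delta}
 \delta_i=E\left\{\frac{\lambda_iY_i^2}{\sum_{l=1}^p\lambda_lY_l^2}\right\}.
\end{equation}
\citet{DTV2016} prove that the $\delta_i$ determine the $\lambda_i$, that both have the same ordering and the same ties, and that
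\begin{equation}\label{eq:DTV}
 \delta_i/\delta_j<\lambda_i/\lambda_j\qquad\mbox{whenever }\lambda_i>\lambda_j .
\end{equation}
As an estimator of $V_0$, the sample SSCM is thus biased towards sphericity. Later work has been concerned with the size of this bias in high dimensions \citep{RTO2022} and with its removal \citep{DFV2017,RO2022}.

The usual alternatives to the SSCM are the \emph{affine equivariant} estimators, such as the sample covariance matrix, M-, S- and MCD estimators, or the estimator of \citet{Tyler1987}. By this term we mean any statistic $V_n$ that is non-negative definite, almost surely non-zero, and satisfies
\[
 V_n(Bx^{(1)}+b,\ldots,Bx^{(n)}+b)\ \propto\ B\,V_n(x^{(1)},\ldots,x^{(n)})\,B^\top
\]
for all non-singular $B$ and all $b\in\R^p$. The resulting estimator of $V_0$ is $\hat V_0=V_n/\trace(V_n)$. \citet{MT2014} compare such estimators with the SSCM in terms of asymptotic variance. As far as bias is concerned, there may seem to be nothing to compare: if the above relation holds with equality, then $E(V_n)$ is proportional to $V$ whenever it exists \citep[cf.][]{Tyler1982}. However, the division by the trace destroys this property. We therefore ask what happens to the eigenvalues of $E(\hat V_0)$ in finite samples. Does (\ref{eq:DTV}) have a counterpart, and can a poor estimator, a small sample or heavy tails distort the eigenvalues more than the spatial sign does?

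The estimator, the sample size and the radial distribution enter this question through a single random matrix. Let $W$ be the trace-normalized estimate computed from the spherical vectors $Y^{(1)},\ldots,Y^{(n)}$ that underlie the sample. Then $\hat V_0=AWA^\top/\trace(AWA^\top)$, and
\begin{equation}\label{eq:W}
 W\ge 0,\qquad \trace(W)=1,\qquad HWH^\top\stackrel{d}{=}W\ \mbox{ for all orthogonal }H,
\end{equation}
where inequalities between symmetric matrices refer to the Loewner order. Nothing else will be assumed about $W$. Because of (\ref{eq:W}), we may take $A=O\Lambda^{1/2}$. Changing the signs of the coordinates then shows that $E(\hat V_0)=O\diag(m_1,\ldots,m_p)O^\top$ with
\begin{equation}\label{eq:m}
 m_i=E\left\{\frac{\lambda_iW_{ii}}{\sum_{l=1}^p\lambda_lW_{ll}}\right\}.
\end{equation}
By permuting coordinates, $\lambda_i=\lambda_j$ implies $m_i=m_j$. If $W=I_p/p$, then $m_i=\lambda_i$. If $W$ has rank one, it is distributed as $s(Y)s(Y)^\top$, and $m_i=\delta_i$. Section~\ref{sec:results} shows that these two cases enclose all others, and Section~\ref{sec:appl} discusses consequences. All propositions are proved in the Appendix.

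\section{On the eigenvalues of the expected shape estimate}\label{sec:results}

\begin{proposition}\label{prop:main}
Let $W$ satisfy (\ref{eq:W}), and let $\lambda_i>\lambda_j$. Then
\begin{equation}\label{eq:main}
 \frac{\delta_i}{\delta_j}\ \le\ \frac{m_i}{m_j}\ \le\ \frac{\lambda_i}{\lambda_j}.
\end{equation}
Equality holds on the left if and only if $W$ has rank one almost surely, and on the right if and only if $W=I_p/p$ almost surely.
\end{proposition}

The right-hand inequality contains (\ref{eq:DTV}) as the rank-one case. It shows that $\hat V_0$ is biased at every non-spherical shape, unless it recovers $V_0$ without error. The left-hand inequality is the main result of this note, and we are not aware of an earlier bound of this kind. If $V$ has only two distinct eigenvalues, it follows from Jensen's inequality, because the sum of the integrands in (\ref{eq:m}) that belong to the larger eigenvalue is a concave function of $W$. This concavity is lost when there are three or more distinct eigenvalues. Our proof instead varies $\lambda_1,\ldots,\lambda_p$ and uses a maximum principle.

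Proposition~\ref{prop:main} leads to bounds for the bias itself. Let $\|\cdot\|_1$ denote the trace norm, i.e., the sum of the absolute eigenvalues.

\begin{proposition}\label{prop:bias}
Let $W$ satisfy (\ref{eq:W}). For $1\le k\le p$ and every convex function $f:(0,\infty)\to\R$,
\[
 \sum_{i=1}^k\delta_i\le\sum_{i=1}^km_i\le\sum_{i=1}^k\lambda_i
 \qquad\mbox{and}\qquad
 \sum_{i=1}^p\lambda_if\Big(\frac{m_i}{\lambda_i}\Big)\le\sum_{i=1}^p\lambda_if\Big(\frac{\delta_i}{\lambda_i}\Big).
\]
Moreover,
\[
 \|E(\hat V_0)-V_0\|_1\le\|S(V)-V_0\|_1
 \qquad\mbox{and}\qquad
 \frac{\delta_1}{\lambda_1}\,V_0\le E(\hat V_0)\le\frac{\delta_p}{\lambda_p}\,V_0 .
\]
\end{proposition}

None of the bounds involving the SSCM can be improved, even for the sample covariance matrix with a fixed $n\ge2$ and a fixed $V$. To see this, let $|Y|=e^{t\zeta}$ with $\zeta$ standard normal, and let $t\to\infty$. After division by the largest of the $n$ radii, all but one of the $Y^{(k)}$ tend to zero. Hence $W$ tends to a matrix of rank one, and $m_i\to\delta_i$ for all $i$ by dominated convergence. The upper bound in (\ref{eq:main}) is approached by any consistent estimator as $n\to\infty$.

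The third proposition shows that every estimator which is not error-free reaches the worst case when it is applied repeatedly. Let $\Vc$ be the compact set of non-negative definite matrices of trace one, to which $S$ extends by (\ref{eq:delta}). For $M\in\Vc$ put
\[
 M*W=M^{1/2}WM^{1/2}/\trace(MW),
\]
so that $\hat V_0$ is distributed as $V_0*W$. Let $M_0=V_0$ and $M_t=M_{t-1}*W^{(t)}$, where $W^{(1)},W^{(2)},\ldots$ are independent copies of $W$. In words, $M_t$ is the estimate obtained from a new sample whose true shape is $M_{t-1}$.

\begin{proposition}\label{prop:iterate}
Let $W$ satisfy (\ref{eq:W}).
\begin{enumerate}
\item[(a)] $E\{S(M*W)\}=S(M)$ for all $M\in\Vc$. In particular, $E\{S(V_n)\}=S(V)$.
\item[(b)] If $P(W=I_p/p)<1$, then $M_t$ converges almost surely, and its limit is distributed as $s(X-\mu)s(X-\mu)^\top$. In particular, $E(M_t)\to S(V)$.
\end{enumerate}
\end{proposition}

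The ideas behind Proposition~\ref{prop:iterate} are classical. In the terminology of \citet{Furstenberg1963}, $S$ is a bounded harmonic function on the space of shapes, and (b) is the convergence of a random walk to the boundary. For $p=2$, where the directions of the observations form a Cauchy model, (a) corresponds to the unbiasedness of harmonic functions of equivariant estimators found by \citet{McCullagh1996}. We include the proposition because it explains why the SSCM appears in (\ref{eq:main}), and because the injectivity result of \citet{DTV2016} permits a short proof.

\section{Applications}\label{sec:appl}

The finite-sample distributions of most robust scatter estimators are unknown, and their bias is usually assessed by simulation, separately for each estimator, sample size and radial distribution. Propositions~\ref{prop:main} and~\ref{prop:bias} give one set of bounds for all of these. The bounds are easy to evaluate by the formula
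\[
 \delta_i=\frac{\lambda_i}{2}\int_0^\infty(1+\lambda_ix)^{-1}\prod_{l=1}^p(1+\lambda_lx)^{-1/2}\,dx
\]
of \citet[Proposition~3]{DTV2016}. For example, the eigenvalues $(0.8,0.1,0.1)$ give $\delta_1=\frac87(1-7^{-1/2}\arctan\sqrt7)$, and so $0.62\le m_1\le0.8$ for every affine equivariant estimator.

In principal component analysis, $a=\lambda_1+\ldots+\lambda_k$ is the proportion of the total scatter carried by the first $k$ principal axes. On average, $\hat V_0$ assigns the proportion $m_1+\ldots+m_k$ to these axes. For $k<p$ and a standard normal $\zeta$,
\begin{equation}\label{eq:pca}
 a\ \ge\ \sum_{i=1}^km_i\ \ge\ \sum_{i=1}^k\delta_i\ \ge\ E\left\{\frac{a\zeta^2}{a\zeta^2+1-a}\right\}.
\end{equation}
For the last step, take $Y$ standard normal in (\ref{eq:delta}) and note that $y/(y+z)$ is convex in $z$ and concave in $y$. By Jensen's inequality, the expectation does not increase if we replace first $\sum_{l>k}\lambda_lY_l^2$ by its mean $1-a$, and then the convex combination $\sum_{l\le k}(\lambda_l/a)\,aY_l^2$ by $a\zeta^2$. This step becomes an equality in the limit $p\to\infty$ if $k=1$ and $\lambda_2=\ldots=\lambda_p$. Numerically, the largest difference between the two ends of (\ref{eq:pca}) is $0.239$, and it occurs near $a=0.82$. This is the supremum of the bias of the proportion over all affine equivariant estimators, elliptical distributions, sample sizes and dimensions. The lower bounds in (\ref{eq:pca}) also hold for the expected sum of the $k$ largest eigenvalues of $\hat V_0$, since that sum is at least the proportion assigned to any $k$ orthogonal axes.

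Part (a) of Proposition~\ref{prop:iterate} offers a way around the bias. By \citet{DTV2016}, $S(V)$ identifies the shape just as $V_0$ does, and it also has trace one. If estimates are reported as $S(V_n)$ instead of $V_n/\trace(V_n)$, then every affine equivariant estimator is exactly unbiased.

Since only (\ref{eq:W}) is used, the results are not tied to independent sampling. They hold whenever the joint distribution of $Y^{(1)},\ldots,Y^{(n)}$ is unchanged by applying the same orthogonal matrix to all of them, which allows for unequal or dependent radii. Singular estimates are permitted, so the sample covariance matrix is covered for $p>n$. Tyler's estimator with known center depends on the directions of the observations only, and for it the results also hold in the generalized elliptical model, where radius and direction may be dependent.

\appendix
\section{Proofs}

Until the end of the proof of Proposition~\ref{prop:main}, we let $\lambda=(\lambda_1,\ldots,\lambda_p)$ range over $(0,\infty)^p$, without ordering or normalization, while the distribution of $W$ stays fixed. Put
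\[
 T=\sum_{l=1}^p\lambda_lW_{ll},\qquad Z=\Lambda^{1/2}W\Lambda^{1/2}/T,\qquad
 \sigma_{il}=E(Z_{ii}Z_{ll}-Z_{il}^2).
\]
Then $\trace(Z)=1$, $m_i=E(Z_{ii})$ and $\sigma_{il}\ge0$. If $W$ has rank one, all $\sigma_{il}$ vanish. Since $W$ is bounded and $T\ge\min_l\lambda_l$, we may differentiate under the expectations below. Furthermore, $W_{ll}>0$ almost surely, because $W_{ll}$ is distributed as $U^\top WU$ with $U$ uniform on the unit sphere and independent of $W$.

\begin{lemma}\label{lem:identities}
For all $i$ and $l$,
\begin{equation}\label{eq:rotation}
 \lambda_im_l-\lambda_lm_i=2(\lambda_i-\lambda_l)E(Z_{il}^2).
\end{equation}
Fix $\lambda$ and $x\ge0$, put $q_l=1/(1+x\lambda_l)$ and $v_l=\lambda_lq_l$, and let $\partial$ denote the derivative at $t=0$ along the curve $\lambda(t)=(\lambda_1e^{tv_1},\ldots,\lambda_pe^{tv_p})$. Then
\begin{equation}\label{eq:derivative}
 \partial\log m_i=\frac{v_i}{m_i}\sum_{l=1}^pq_l\left\{\Big(1-\frac{\lambda_l}{\lambda_i}\Big)\sigma_{il}+\frac{m_l}{2}\right\}-\frac{q_i}{2}\sum_{l=1}^pv_l .
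\end{equation}
\end{lemma}

For $W$ of rank one, (\ref{eq:rotation}) is a form of the Euler--Poisson equations for Dirichlet averages \citep[Ch.~5]{Carlson1977}. The $\sigma_{il}$ measure by how much these equations fail for general $W$.

\begin{proof}
For $i=l$, (\ref{eq:rotation}) is trivial. Otherwise replace $W$ by $H_\theta^\top WH_\theta$, where $H_\theta$ rotates the $i$th coordinate axis towards the $l$th by the angle $\theta$. At $\theta=0$, the derivatives of $W_{il}$ and $T$ with respect to $\theta$ are $W_{ll}-W_{ii}$ and $2(\lambda_i-\lambda_l)W_{il}$. By (\ref{eq:W}), $E(W_{il}/T)$ does not depend on $\theta$. Hence
\[
 E\{(W_{ll}-W_{ii})/T\}=2(\lambda_i-\lambda_l)E(W_{il}^2/T^2),
\]
and multiplication by $\lambda_i\lambda_l$ gives (\ref{eq:rotation}).

Next, $\partial Z_{ii}=Z_{ii}(v_i-\sum_lv_lZ_{ll})=\sum_l(v_i-v_l)Z_{ii}Z_{ll}$ and $v_i-v_l=q_iq_l(\lambda_i-\lambda_l)$. Using (\ref{eq:rotation}), we get
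\begin{align*}
 \partial m_i&=q_i\sum_{l=1}^pq_l(\lambda_i-\lambda_l)\{\sigma_{il}+E(Z_{il}^2)\}\\
 &=q_i\sum_{l=1}^pq_l\left\{(\lambda_i-\lambda_l)\sigma_{il}+\frac{\lambda_im_l-\lambda_lm_i}{2}\right\},
\end{align*}
which is (\ref{eq:derivative}).
\end{proof}

\begin{lemma}\label{lem:minors}
If $\lambda_i>\lambda_j$, then $m_i>m_j$, and
\begin{equation}\label{eq:minors}
 \Big(1-\frac{\lambda_l}{\lambda_i}\Big)\sigma_{il}\ \ge\ \Big(1-\frac{\lambda_l}{\lambda_j}\Big)\sigma_{jl}\qquad\mbox{for all }1\le l\le p.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\sum_{k\ne i,j}\lambda_kW_{kk}$ and $\tilde T=\lambda_jW_{ii}+\lambda_iW_{jj}+r$. Interchanging the coordinates $i$ and $j$ gives $m_j=E(\lambda_jW_{ii}/\tilde T)$. Since
\[
 \lambda_i\tilde T-\lambda_jT=(\lambda_i^2-\lambda_j^2)W_{jj}+(\lambda_i-\lambda_j)r>0
\]
almost surely, we have $m_i>m_j$.

If $\lambda_j\le\lambda_l\le\lambda_i$, which includes $l=i$ and $l=j$, then the left-hand side of (\ref{eq:minors}) is non-negative and the right-hand side is non-positive. Two cases remain.

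\medskip\noindent
\emph{Case 1: $\lambda_l<\lambda_j$.} As $1-\lambda_l/\lambda_i>1-\lambda_l/\lambda_j>0$, it is enough to show $\sigma_{il}\ge\sigma_{jl}$. With $J=(i,j)$, define the $2\times2$ matrices
\[
 N=W_{ll}W_{JJ}-W_{Jl}W_{lJ},\qquad C=W_{JJ}+\frac{r}{\lambda_i+\lambda_j}I_2 .
\]
Then $N\ge0$ by the Cauchy--Schwarz inequality, and $C$ is positive definite almost surely, since $r\ge\lambda_lW_{ll}$. We have
\[
 T=\lambda_iC_{11}+\lambda_jC_{22},\qquad
 \sigma_{il}=\lambda_i\lambda_lE(N_{11}/T^2),\qquad
 \sigma_{jl}=\lambda_j\lambda_lE(N_{22}/T^2).
\]
A rotation of the coordinates $i$ and $j$ leaves $r$ and $W_{ll}$ fixed and conjugates $N$ and $C$ simultaneously. By (\ref{eq:W}), we may average over these rotations inside the expectations. Let $c_1,c_2$ be the eigenvalues of $C$, and let $n_1,n_2\ge0$ be the diagonal entries of $N$ in a corresponding orthonormal eigenbasis. If the angle $\theta$ is measured from this basis, then
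\[
 T=a\cos^2\theta+b\sin^2\theta,\qquad a=\lambda_ic_1+\lambda_jc_2,\qquad b=\lambda_ic_2+\lambda_jc_1 .
\]
The average of $1/T$ over $\theta$ is $(ab)^{-1/2}$. Differentiation with respect to $a$ and $b$ yields
\begin{equation}\label{eq:circle}
 \frac1{2\pi}\int_0^{2\pi}\frac{\cos^2\theta}{T^2}\,d\theta=\frac{b}{2(ab)^{3/2}},\qquad
 \frac1{2\pi}\int_0^{2\pi}\frac{\sin^2\theta}{T^2}\,d\theta=\frac{a}{2(ab)^{3/2}},
\end{equation}
while $\sin\theta\cos\theta/T^2$ has average zero. The averages of $N_{11}/T^2$ and $N_{22}/T^2$ are therefore $n_1b+n_2a$ and $n_1a+n_2b$, each divided by $2(ab)^{3/2}$. Since $\lambda_ib-\lambda_ja=(\lambda_i^2-\lambda_j^2)c_2$ and $\lambda_ia-\lambda_jb=(\lambda_i^2-\lambda_j^2)c_1$, it follows that
\[
 \sigma_{il}-\sigma_{jl}=\lambda_l(\lambda_i^2-\lambda_j^2)\,E\left\{\frac{n_1c_2+n_2c_1}{2(ab)^{3/2}}\right\}\ge0 .
\]

\medskip\noindent
\emph{Case 2: $\lambda_l>\lambda_i$.} Put $d_1=\lambda_l-\lambda_i$ and $d_2=\lambda_l-\lambda_j$, so that $0<d_1<d_2$. Now (\ref{eq:minors}) reads $d_1\sigma_{il}/\lambda_i\le d_2\sigma_{jl}/\lambda_j$, and it is enough to show $\sigma_{il}/\lambda_i\le\sigma_{jl}/\lambda_j$.

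Let $Q$ be the $3\times3$ submatrix of $W$ with rows and columns $i,j,l$, in this order, and let $\omega_1\ge\omega_2\ge\omega_3\ge0$ be its eigenvalues. With $D=\diag(d_1,d_2,0)$, we have
\[
 T=r'-\trace(DQ),\qquad r'=\lambda_l\trace(Q)+\sum_{k\ne i,j,l}\lambda_kW_{kk}.
\]
Orthogonal transformations of the three coordinates leave $r'$ fixed. By (\ref{eq:W}), we may thus assume that $Q=H\diag(\omega_1,\omega_2,\omega_3)H^\top$, where $H$ is uniformly distributed on the orthogonal group and independent of $(\omega_1,\omega_2,\omega_3,r')$. Let $u=(u_1,u_2,u_3)^\top$ be the third column of $H$. The adjugate of $Q$ is
\[
 \adj(Q)=\omega_3(\omega_1+\omega_2)I_3-\omega_3Q+(\omega_1-\omega_3)(\omega_2-\omega_3)uu^\top,
\]
as one checks on the columns of $H$. Its first two diagonal entries are $W_{jj}W_{ll}-W_{jl}^2$ and $W_{ii}W_{ll}-W_{il}^2$. Consequently,
\[
 \frac{\sigma_{jl}}{\lambda_j}-\frac{\sigma_{il}}{\lambda_i}
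 =\lambda_lE\left\{\omega_3\frac{Q_{22}-Q_{11}}{T^2}+(\omega_1-\omega_3)(\omega_2-\omega_3)\frac{u_1^2-u_2^2}{T^2}\right\}.
\]
We condition on $(\omega_1,\omega_2,\omega_3,r')$ and show that both fractions on the right have non-negative expectation.

Interchanging the first two rows of $H$ reverses the sign of $Q_{22}-Q_{11}$ and turns $T$ into $\tilde T=T+(\lambda_i-\lambda_j)(Q_{22}-Q_{11})$. The first fraction thus has the same expectation as $(Q_{22}-Q_{11})(T^{-2}-\tilde T^{-2})/2$, which is non-negative.

For the second fraction, we compute $\psi(u)=E(T^{-2}\mid u)$. The restriction of the quadratic form $D$ to the plane $u^\perp$ has trace
\[
 \tau=d_1+d_2-d_1u_1^2-d_2u_2^2\ \ge\ 0
\]
and determinant $u^\top\adj(D)u=d_1d_2u_3^2$. Given $u$, the first two columns of $H$ are a uniformly distributed orthonormal basis of this plane. The values of the form at these two vectors are
\[
 \tfrac12\tau\pm\tfrac12(\tau^2-4d_1d_2u_3^2)^{1/2}\cos2\theta,
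\]
with $\theta$ uniform, and its value at $u$ is $d_1+d_2-\tau$. Therefore $T=y-z\cos2\theta$, where
\begin{align*}
 y&=r'-\omega_3(d_1+d_2)-\tfrac12(\omega_1+\omega_2-2\omega_3)\,\tau,\\
 z&=\tfrac12(\omega_1-\omega_2)(\tau^2-4d_1d_2u_3^2)^{1/2}.
\end{align*}
Here $y>z\ge0$, because $T$ is positive for every $H$. Adding the two formulas in (\ref{eq:circle}), with $a=y-z$ and $b=y+z$, gives
\[
 \psi(u)=y\,(y^2-z^2)^{-3/2}.
\]
On the region $y>z\ge0$, this expression decreases in $y$ and increases in $z$. Suppose that $u_1^2\ge u_2^2$, and let $\tilde u=(u_2,u_1,u_3)^\top$. Passing from $u$ to $\tilde u$ leaves $u_3$ unchanged and lowers $\tau$ by $(d_2-d_1)(u_1^2-u_2^2)$. Thus $y$ does not decrease, $z$ does not increase, and $\psi(\tilde u)\le\psi(u)$. By symmetry, $(u_1^2-u_2^2)\{\psi(u)-\psi(\tilde u)\}\ge0$ for every $u$. The expectation of this product is twice that of the second fraction.
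\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The right-hand inequality follows from (\ref{eq:rotation}) with $l=j$, and equality holds if and only if $W_{ij}=0$ almost surely. In that case all off-diagonal entries of $W$ vanish, by permutation of the coordinates, and rotations by $\pi/4$ show that the diagonal entries coincide. Hence $W=I_p/p$.

For the left-hand inequality, fix $i\ne j$ and consider
\[
 g(\lambda)=\log\frac{m_i}{m_j}-\log\frac{\delta_i}{\delta_j}.
\]
This function is smooth on $(0,\infty)^p$, is unchanged by rescaling $\lambda$, and vanishes where $\lambda_i=\lambda_j$. We have to show that $g\ge0$ where $\lambda_i>\lambda_j$.

Take any such $\lambda$. By Lemma~\ref{lem:minors} and the first part of the proof, $1<m_i/m_j\le\lambda_i/\lambda_j$. The ratio $v_i/v_j$ in Lemma~\ref{lem:identities} is continuous in $x$, equals $\lambda_i/\lambda_j$ at $x=0$, and tends to $1$ as $x\to\infty$. We can therefore choose $x\ge0$, depending on $\lambda$, such that
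\[
 v_i/m_i=v_j/m_j=:\kappa>0 .
\]
Apply (\ref{eq:derivative}) with this $x$ to $m_i$ and $m_j$. Apply it also to $\delta_i$ and $\delta_j$, which correspond to a matrix $W$ of rank one, so that the $\sigma$-terms are absent. The terms containing $\sum_lv_l$ and $\sum_lq_lm_l$ cancel, and we are left with
\[
 \partial g=\kappa\sum_{l=1}^pq_l\left\{\Big(1-\frac{\lambda_l}{\lambda_i}\Big)\sigma_{il}-\Big(1-\frac{\lambda_l}{\lambda_j}\Big)\sigma_{jl}\right\}
 +\frac12\Big(\frac{v_j}{\delta_j}-\frac{v_i}{\delta_i}\Big)\sum_{l=1}^pq_l\delta_l .
\]
By Lemma~\ref{lem:minors}, every term of the first sum is non-negative, and we keep only the one with $l=j$. Since $v_j/\delta_j-v_i/\delta_i=\kappa(m_j/\delta_j)(1-e^{g})$, this gives
\begin{equation}\label{eq:key}
 \partial g\ \ge\ \kappa q_j\Big(1-\frac{\lambda_j}{\lambda_i}\Big)\sigma_{ij}
 +\frac{\kappa m_j}{2\delta_j}\,(1-e^{g})\sum_{l=1}^pq_l\delta_l .
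\end{equation}

Now assume that $g$ is negative at some point with $\lambda_i>\lambda_j$. For sufficiently large $K$, this point belongs to
\[
 \mathcal C_K=\Big\{\lambda\in(0,\infty)^p\ \Big|\ \lambda_i\ge\lambda_j,\ \max_l\lambda_l\le K\min_l\lambda_l\Big\}.
\]
Up to rescaling, $\mathcal C_K$ is compact, so $g$ attains a negative minimum over $\mathcal C_K$ at some $\lambda$. There $\lambda_i>\lambda_j$, and (\ref{eq:key}) yields $\partial g>0$. On the other hand, $v_l$ is an increasing function of $\lambda_l$. For $t<0$ close to zero, the components of $\lambda(t)$ are therefore ordered like those of $\lambda$, with the same ties, and the ratio of the largest to the smallest has not increased. Thus $\lambda(t)\in\mathcal C_K$ and $g\{\lambda(t)\}<g(\lambda)$, a contradiction. This proves the left-hand inequality in (\ref{eq:main}).

Suppose finally that $g(\lambda)=0$ and $\lambda_i>\lambda_j$. Then $\lambda$ minimizes $g$ over an open set, so $\partial g=0$, and (\ref{eq:key}) forces $\sigma_{ij}=0$. By permutation of the coordinates, all principal $2\times2$ minors of $W$ vanish almost surely. Their sum is the second elementary symmetric function of the eigenvalues of $W$, so $W$ has rank one. The converse was noted after (\ref{eq:m}).
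\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The $\lambda_i$ are again ordered and sum to one. By Proposition~\ref{prop:main}, $m_i/\delta_i$ is non-increasing in $i$. The differences $m_i-\delta_i$ therefore change sign at most once, from positive to negative, and they sum to zero. Hence their partial sums are non-negative. The same argument applies to $\lambda_i-m_i$.

Let $\beta_i$ be the right derivative of $f$ at $m_i/\lambda_i$. Since $m_i/\lambda_i$ is non-decreasing in $i$, so is $\beta_i$. Convexity and summation by parts give
\begin{align*}
 \sum_{i=1}^p\lambda_i\left\{f\Big(\frac{\delta_i}{\lambda_i}\Big)-f\Big(\frac{m_i}{\lambda_i}\Big)\right\}
 &\ge\sum_{i=1}^p\beta_i(\delta_i-m_i)\\
 &=\sum_{k=1}^{p-1}(\beta_{k+1}-\beta_k)\sum_{i=1}^k(m_i-\delta_i)\ \ge\ 0 .
\end{align*}
The choice $f(t)=|t-1|$ yields the bound in trace norm. The partial sums for $k=1$ and $k=p-1$ show that $m_1\ge\delta_1$ and $m_p\le\delta_p$. Thus $\delta_1/\lambda_1\le m_1/\lambda_1\le m_i/\lambda_i\le m_p/\lambda_p\le\delta_p/\lambda_p$ for all $i$, which is the last assertion.
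\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iterate}]
For each $M\in\Vc$ we have $\trace(MW)>0$ almost surely, because the diagonal entries of $W$ in any fixed orthonormal basis are almost surely positive. So $M*W$ is well defined. Let $\xi$ be a standard normal vector independent of $W$. For a continuous function $f$ on $\Vc$, put
\[
 G_f(M)=E\,f\{s(M^{1/2}\xi)s(M^{1/2}\xi)^\top\}.
\]
Then $G_f$ is continuous on $\Vc$ by dominated convergence, and it agrees with $f$ at matrices of rank one. Conditionally on $W$, the vector $M^{1/2}W^{1/2}\xi$ is normal with a covariance matrix proportional to $M*W$. Unconditionally, $W^{1/2}\xi$ is spherical and almost surely non-zero, so $s(M^{1/2}W^{1/2}\xi)$ is distributed as $s(M^{1/2}\xi)$. Hence
\begin{equation}\label{eq:harmonic}
 E\,G_f(M*W)=G_f(M).
\end{equation}
Taking the matrix entries for $f$ proves (a).

By (a), $S(M_t)$ is a bounded martingale, and so it converges almost surely. The map $S$ is injective on $\Vc$: the matrices $M$ and $S(M)$ have the same eigenspaces in the same order, and the eigenvalues of $S(M)$ determine those of $M$, also when $M$ is singular \citep[Proposition~1 and the remarks following it]{DTV2016}. As $S$ is continuous and $\Vc$ is compact, $M_t$ converges almost surely to some $M_\infty$.

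The function $\gamma(M)=E\|M*W-M\|_1$ is bounded and continuous on $\Vc$, and $E\gamma(M_t)=E\|M_{t+1}-M_t\|_1\to0$. Therefore $\gamma(M_\infty)=0$ almost surely. If $\gamma(M)=0$ for some $M$ of rank at least two, then an off-diagonal entry of $W$ in an eigenbasis of $M$ vanishes almost surely. As in the proof of Proposition~\ref{prop:main}, this implies $W=I_p/p$, which is excluded in (b). So $M_\infty$ has rank one, and (\ref{eq:harmonic}) gives
\[
 Ef(M_\infty)=E\,G_f(M_\infty)=\lim_{t\to\infty}E\,G_f(M_t)=G_f(V_0)
\]
for every continuous $f$. This identifies the distribution of $M_\infty$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Carlson(1977)]{Carlson1977}
B.~C. Carlson.
\newblock \emph{Special Functions of Applied Mathematics}.
\newblock Academic Press, New York, 1977.

\bibitem[D\"urre et~al.(2016)]{DTV2016}
A.~D\"urre, D.~E. Tyler, and D.~Vogel.
\newblock On the eigenvalues of the spatial sign covariance matrix in more than two dimensions.
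\newblock \emph{Statistics \& Probability Letters}, 111:80--85, 2016. arXiv:1512.02863.

\bibitem[D\"urre et~al.(2017)]{DFV2017}
A.~D\"urre, R.~Fried, and D.~Vogel.
\newblock The spatial sign covariance matrix and its application for robust correlation estimation.
\newblock \emph{Austrian Journal of Statistics}, 46:13--22, 2017. arXiv:1606.02274.

\bibitem[Furstenberg(1963)]{Furstenberg1963}
H.~Furstenberg.
\newblock A Poisson formula for semi-simple Lie groups.
\newblock \emph{Annals of Mathematics}, 77:335--386, 1963.

\bibitem[Magyar and Tyler(2014)]{MT2014}
A.~F. Magyar and D.~E. Tyler.
\newblock The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions.
\newblock \emph{Biometrika}, 101:673--688, 2014.

\bibitem[McCullagh(1996)]{McCullagh1996}
P.~McCullagh.
\newblock M\"obius transformation and Cauchy parameter estimation.
\newblock \emph{Annals of Statistics}, 24:787--808, 1996.

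\bibitem[Raninen and Ollila(2022)]{RO2022}
E.~Raninen and E.~Ollila.
\newblock Bias adjusted sign covariance matrix.
\newblock \emph{IEEE Signal Processing Letters}, 29:339--343, 2022.

\bibitem[Raninen et~al.(2022)]{RTO2022}
E.~Raninen, D.~E. Tyler, and E.~Ollila.
\newblock Linear pooling of sample covariance matrices.
\newblock \emph{IEEE Transactions on Signal Processing}, 70:659--672, 2022. arXiv:2008.05854.

\bibitem[Tyler(1982)]{Tyler1982}
D.~E. Tyler.
\newblock Radial estimates and the test for sphericity.
\newblock \emph{Biometrika}, 69:429--436, 1982.

\bibitem[Tyler(1987)]{Tyler1987}
D.~E. Tyler.
\newblock A distribution-free M-estimator of multivariate scatter.
\newblock \emph{Annals of Statistics}, 15:234--251, 1987.

\end{thebibliography}
}

\end{document}
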